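\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{{\mathbb R}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\G}{{\mathcal G}}

\begin{document}

\title{Computing the $(k,p)$-Support Norm without Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $(k,p)$-support norm of a vector is the least total $\ell_p$-norm of a family of $k$-sparse vectors which sum to it. McDonald, Pontil and Stamos found a closed form for the norm by solving a sequence of dual problems. We derive their formula directly from the definition, using only symmetry and the triangle inequality. Both the upper and the lower bound come from one elementary fact: moving mass from a smaller component to a larger one cannot decrease a symmetric norm. The proof needs no dual norm, no H\"older inequality and no theorem on majorization. It applies unchanged to $p=1$, to $p=\infty$ and to any symmetric gauge function.
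\end{abstract}

{\bfseries Keywords.} $k$-support norm, symmetric gauge functions, infimal convolution, sparsity.

\section{Introduction}
\label{sec:intro}
Convex penalties which favor sparse vectors or low rank matrices are a standard tool in machine learning. One of them is the \emph{$k$-support norm} \cite{AFS}, which charges a vector the least total Euclidean length of $k$-sparse vectors summing to it. McDonald, Pontil and Stamos \cite{MPS} measured these lengths in the $\ell_p$-norm instead. They applied the resulting \emph{$(k,p)$-support norm} to singular values, choosing $p$ to match the decay of the spectrum.

The definition has one vector variable for each set of at most $k$ coordinates. The main theorem of \cite{MPS} states that the norm can nevertheless be found by sorting. For a suitable $\ell$, one keeps the $\ell$ largest magnitudes, spreads the remaining mass evenly over $k-\ell$ positions, and takes the $\ell_p$-norm of the resulting vector $y$.

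Every proof of this formula known to us passes through the dual space. Here we avoid it by the following observation. A $k$-sparse vector has enough zeros among its first $k$ components to hold all of its later nonzero components. Moving them there does not change its $\ell_p$-norm, and once this is done to every term of a decomposition, the sum of the terms can be compared with $y$ directly.

The paper proceeds as follows: i) we review the existing proofs and the tools they require (Section \ref{sec:background}); ii) we recall the norm and prove the one lemma we need (Section \ref{sec:norm}); iii) we prove the theorem by applying this lemma twice (Section \ref{sec:computing}). The proofs in Sections \ref{sec:norm} and \ref{sec:computing} rely on no cited result.

{\bf Notation.}
We write $\N_d=\{1,\dots,d\}$, and $e_1,\dots,e_d$ for the standard basis of $\R^d$. For $w\in\R^d$, the set of indices $i$ with $w_i\neq0$ is $\supp(w)$, and $w$ is \emph{$k$-sparse} if this set has at most $k$ elements. The vector of absolute values is $|w|$, and its nonincreasing rearrangement is $|w|^\downarrow$. The family of subsets of $\N_d$ of size at most $k$ is $\G_k$. A \emph{symmetric gauge function} is a norm on $\R^d$ whose value does not change when components are permuted or their signs are flipped.

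\section{Background and Previous Work}
\label{sec:background}
For $p=2$ the formula appears in \cite[Prop.~2.1]{AFS}, and for $p\in(1,\infty)$ in \cite[Thm.~4]{MPS}. Both proofs set up a dual maximization problem and merge its variables one at a time until the maximizer is correctly ordered. Another derivation for $p=2$ identifies the squared norm, by comparing duals, with an infimum of quadratics, and then evaluates that infimum \cite{MPS2}.

In dual form the result is older. Freimer and Mudholkar studied it as a generalization of H\"older's inequality \cite{FM} and as a description of the polars of unitarily invariant norms \cite{MF}, and Pearce and Pe\v{c}ari\'c \cite{PP} derived an inequality of this type from a version of Steffensen's inequality. We have not compared these three papers with ours line by line. However, even when $y$ is guessed in advance, so that no merging is needed, the dual route has five steps. One computes the dual norm, invokes the equality of a norm with its bidual, sorts the dual vector $u$ by the rearrangement inequality, shows that $\langle u,|w|^\downarrow\rangle\leq\langle u,y\rangle$, and applies H\"older's inequality together with its equality case.

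The closest work to ours is by Kim, Tawarmalani and Richard \cite[Thm.~3.1]{KTR}, who allow any symmetric gauge function in place of the $\ell_p$-norm. For the upper bound they verify that $y$ majorizes $|w|$ and quote the monotonicity of symmetric norms under majorization. For the lower bound they take an optimal dual vector for $y$, average a block of its components, and extend it to a separating functional.

Our upper bound is theirs, with majorization replaced by the transfers of mass which underlie it. Such transfers are classical and go back to Muirhead, Dalton, and Hardy, Littlewood and P\'olya, see \cite[Chs.~1, 2 and 5]{MO}, so we claim no novelty for Lemma \ref{lem:transfer}. Sparse vectors are also brought into the first $k$ coordinates in \cite[Eq.~(13)]{KTR}, by sorting, which leads to constraints on partial sums. What we believe to be new is the lower bound. We leave the first $k$ components in place and only fill vacant positions. This gives componentwise inequalities, to which the lemma used for the upper bound applies again, and the dual half of the argument disappears.

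\section{The $(k,p)$-Support Norm}
\label{sec:norm}
We work from the definition given in \cite{MPS}.

\begin{definition}
\label{def:norm}
For $k\in\N_d$, $p\in[1,\infty]$ and $w\in\R^d$, let
\begin{align}
\|w\|_{(k,p)}=\inf\Bigg\{\sum_{g\in\G_k}\|v_g\|_p~:~\supp(v_g)\subseteq g,~\sum_{g\in\G_k}v_g=w\Bigg\}.
\label{eq:def}
\end{align}
\end{definition}

By the triangle inequality $\|w\|_{(k,p)}\geq\|w\|_p$. Equality holds if $w$ is $k$-sparse, as a single term then suffices. Since decompositions can be added, scaled, permuted and changed in sign, $\|\cdot\|_{(k,p)}$ is a symmetric gauge function.

When comparing a vector $x$ with a vector $x'$, we say that the index $i$ \emph{rises} if $x'_i>x_i$ and \emph{falls} if $x'_i<x_i$.

\begin{lemma}
\label{lem:transfer}
Let $x,x'\in\R^d$ be nonnegative with $\|x\|_1\leq\|x'\|_1$. If $x_i\geq x_j$ whenever $i$ rises and $j$ falls, then $\varphi(x)\leq\varphi(x')$ for every symmetric gauge function $\varphi$.
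\end{lemma}

\begin{proof}
Suppose that some $j$ falls. As $\|x\|_1\leq\|x'\|_1$, some $i$ rises. Let
\[
\tilde x=x+\delta(e_i-e_j),\qquad \delta=\min\{x'_i-x_i,\;x_j-x'_j\}.
\]
Then $\tilde x_j\leq x_j\leq x_i\leq\tilde x_i$ and $\tilde x_i+\tilde x_j=x_i+x_j$. Thus $x$ lies on the segment between $\tilde x$ and its copy with components $i$ and $j$ exchanged, and so $\varphi(x)\leq\varphi(\tilde x)$. The hypotheses still hold with $\tilde x$ in place of $x$, because the sum is unchanged and each component of $\tilde x$ lies between those of $x$ and $x'$. Moreover, at least one more component now agrees with $x'$.

After at most $d$ such steps no index falls, and we reach $x'$ by increasing components one at a time. This cannot decrease $\varphi$ either, since the old vector lies on the segment between the new one and its copy with that component negated.
\end{proof}

\section{Computing the Norm}
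\label{sec:computing}
We can now prove the theorem. The convention $z_0=\infty$ below, which is implicit in \cite{MPS}, ensures that $\ell$ exists.

\begin{theorem}[{\cite[Thm.~4]{MPS}}]
\label{thm:main}
Let $p\in(1,\infty)$, $\frac1p+\frac1q=1$, $k\in\N_d$ and $w\in\R^d$. Write $z=|w|^\downarrow$ and $z_0=\infty$. If $k<d$, let $\ell$ be the largest element of $\{0,\dots,k-1\}$ such that
\begin{align}
(k-\ell)z_\ell\geq\sum_{i=\ell+1}^d z_i .
\label{eq:ell}
\end{align}
Then
\begin{align}
\|w\|_{(k,p)}=\Bigg[\sum_{i=1}^{\ell}z_i^p+\Bigg(\frac{\sum_{i=\ell+1}^d z_i}{(k-\ell)^{1/q}}\Bigg)^{p}\Bigg]^{1/p}.
\label{eq:main}
\end{align}
If $k=d$, the formula holds with $\ell=d$ and the second term omitted. The norm can be evaluated in $\mathcal O(d\log d)$ time.
\end{theorem}

\begin{proof}
If $k=d$ every vector is $k$-sparse and the norm is $\|w\|_p$. Let $k<d$, and assume by symmetry that $w=z$. Define
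\[
t=\frac1{k-\ell}\sum_{i=\ell+1}^d z_i,\qquad
y=(z_1,\dots,z_\ell,\underbrace{t,\dots,t}_{k-\ell},0,\dots,0)\in\R^d .
\]
Then $\|y\|_1=\|z\|_1$, and the right hand side of \eqref{eq:main} is $\|y\|_p$. We have
\[
z_\ell\geq t\geq z_{\ell+1}.
\]
The first inequality is \eqref{eq:ell}. If the second failed, then $(k-\ell-1)z_{\ell+1}>\sum_{i>\ell+1}z_i\geq0$, so $\ell+1$ would be less than $k$ and satisfy \eqref{eq:ell}, contradicting the choice of $\ell$.

\emph{Upper bound.} Compare $z$ with $y$. Only indices $i\leq k$ can rise and, since $t\geq z_{\ell+1}$, only indices $j>k$ can fall. As $z$ is nonincreasing, Lemma \ref{lem:transfer} applies, and as $y$ is $k$-sparse we obtain
\[
\|z\|_{(k,p)}\leq\|y\|_{(k,p)}=\|y\|_p .
\]

\emph{Lower bound.} Let $z=\sum_g v_g$ be any decomposition as in \eqref{eq:def}. In each vector $|v_g|$, move the nonzero components with index greater than $k$ to distinct positions in $\N_k$ at which $v_g$ vanishes. There is room for them because $v_g$ is $k$-sparse. Let $a$ be the sum of the rearranged vectors. It is nonnegative and supported on $\N_k$, and
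\[
a_i\geq\sum_g|(v_g)_i|\geq z_i\quad(i\leq k),\qquad
\|a\|_1=\sum_g\|v_g\|_1\geq\|z\|_1=\|y\|_1 .
\]
Compare $y$ with $a$. If $j$ falls then $\ell<j\leq k$, so $y_j=t$. If $i$ rises then $i\leq k$, so $y_i\geq t$ because $z_\ell\geq t$. Lemma \ref{lem:transfer} and the triangle inequality give
\[
\|y\|_p\leq\|a\|_p\leq\sum_g\|v_g\|_p .
\]
Taking the infimum over decompositions proves \eqref{eq:main}.

Finally, sorting $|w|$ takes $\mathcal O(d\log d)$ time. One backward pass then yields all the sums in \eqref{eq:ell}, so finding $\ell$ and evaluating \eqref{eq:main} take $\mathcal O(d)$ further operations.
\end{proof}

\begin{example}
Let $z=(5,2,2,2)$ and $k=3$, so that $\ell=1$ and $y=(5,3,3,0)$. The upper bound consists of the two transfers
\[
(5,2,2,2)\to(5,3,2,1)\to(5,3,3,0).
\]
For the lower bound, consider the decomposition $z=(3,2,2,0)+(2,0,0,2)$. Rearranging the second term as $(2,2,0,0)$ gives $a=(5,4,2,0)$, which is reached from $y$ by one more transfer.
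\end{example}

\begin{remark}[Other norms]
The proof of $\|w\|_{(k,p)}=\|y\|_p$ used only that the $\ell_p$-norm is a symmetric gauge function. If it is replaced in \eqref{eq:def} by any such function $\varphi$, the same proof shows that the infimum equals $\varphi(y)$, where $y=z$ if $k=d$. This recovers \cite[Thm.~3.1]{KTR}. In particular, no limiting argument is needed to obtain
\[
\|w\|_{(k,1)}=\|y\|_1=\|w\|_1,\qquad
\|w\|_{(k,\infty)}=y_1=\max\{\|w\|_\infty,\|w\|_1/k\}.
\]
For the last equality, note that $y_1$ is at least $z_1$ and at least $\|y\|_1/k$, and equals one of the two.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}
We obtained the closed form of the $(k,p)$-support norm, and the cost of evaluating it, from two applications of one transfer lemma. The argument also explains the choice of $\ell$: the inequality $t\geq z_{\ell+1}$ gives the upper bound, and the inequality $z_\ell\geq t$ gives the lower bound. Since the spectral $(k,p)$-support norm is by definition the vector norm of the singular values, the formula for matrices follows on taking $z$ to be the vector of singular values.

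\begin{thebibliography}{9}

\bibitem{AFS}
A.~Argyriou, R.~Foygel and N.~Srebro.
Sparse prediction with the $k$-support norm.
In \emph{Advances in Neural Information Processing Systems 25}, pages 1457--1465, 2012. arXiv:1204.5043.

\bibitem{FM}
M.~Freimer and G.~S. Mudholkar.
A class of generalizations of H\"older's inequality.
In \emph{Inequalities in Statistics and Probability}, IMS Lecture Notes Monograph Series 5, pages 59--67, 1984.

\bibitem{KTR}
J.~Kim, M.~Tawarmalani and J.-P.~P. Richard.
Convexification of permutation-invariant sets and an application to sparse PCA.
arXiv:1910.02573, version of August 2021.

\bibitem{MO}
A.~W. Marshall and I.~Olkin.
\emph{Inequalities: Theory of Majorization and Its Applications}.
Academic Press, 1979.

\bibitem{MPS}
A.~M. McDonald, M.~Pontil and D.~Stamos.
Fitting spectral decay with the $k$-support norm.
arXiv:1601.00449, 2016.

\bibitem{MPS2}
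A.~M. McDonald, M.~Pontil and D.~Stamos.
New perspectives on $k$-support and cluster norms.
arXiv:1512.08204, 2015.

\bibitem{MF}
G.~S. Mudholkar and M.~Freimer.
A structure theorem for the polars of unitarily invariant norms.
\emph{Proceedings of the American Mathematical Society}, 95:331--337, 1985.

\bibitem{PP}
C.~E.~M. Pearce and J.~Pe\v{c}ari\'c.
On an extension of H\"older's inequality.
\emph{Bulletin of the Australian Mathematical Society}, 51(3):453--458, 1995.

\end{thebibliography}

\end{document}
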